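# Asymptotic Breakdown Point and Minimax Error for Sparse Poisson Contingency Tables With Outlying Cell Means

Claude

*Autonomous unpublished manuscript*

High breakdown methods for loglinear models are designed for tables with large counts. This article determines how small the counts can be. The counts are independent Poisson variables, and an outlier cell has an arbitrary mean. The other cells follow a hierarchical model that has either a fixed number of variables, or interactions of bounded order and few parameters. Let $\delta$ be the smallest number of cells in which two tables from the model can differ, let $\lambda$ be a known lower bound on the expected counts, and allow $\varepsilon\delta$ outlier cells. Suppose that $\delta\to\infty$ under mild growth conditions and that $\lambda\ln\delta\to t_0$. Put $s_0=\sin^2\min(\sqrt{t_0},\pi/2)$. Then valid confidence regions can be kept bounded if $\varepsilon<s_0/(1+s_0)$, and cannot if $\varepsilon>s_0/(1+s_0)$. The classical limit $\varepsilon=1/2$ is thus reached once $t_0\ge\pi^2/4$, even in tables where almost every cell is empty. For $0<\varepsilon<1/2$, the highest-order parameters can all be estimated uniformly consistently if and only if $t_0=\infty$. The minimax error is then asymptotically $\arcsin\{\varepsilon/(1-\varepsilon)\}/\sqrt{\lambda\ln\delta}$, and one estimator attains it for every $\varepsilon$. The procedures establish these limits but are not computationally practical.

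**Key Words:** Breakdown point; Hermite polynomial; Loglinear model; Minimax estimation; Sparse table.

## 1. INTRODUCTION

An outlier in a contingency table is a cell whose expected count does not follow the model that describes the rest of the table (Fuchs and Kenett 1980; Simonoff 1988). When the counts are large, such a cell shows itself through its residual. When most counts are zero, a single cell says almost nothing about its own mean, and it is not evident that a model can be fit robustly at all.

Mili and Coakley (1996) found the largest breakdown point of an equivariant regression estimator in a structured design. Hubert (1997) and Terbeck and Davies (1998) studied least absolute residuals in two-way tables, Müller and Neykov (2003) studied trimmed likelihood, and Kuhnt, Rapallo, and Rehage (2014) based outlier identification on subsets of the cells. Shane and Simonoff (2001) adapted least median and least trimmed squares to general loglinear models, and showed that their estimators based on logged counts attain the equivariant bound. They assumed that no uncontaminated cell is empty, and identified sparse tables as a serious obstacle. They also left open the questions of consistency, convergence rates, efficiency, and goodness of fit.

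The closest theoretical work concerns location problems in which outliers have shifted means. Cai and Jin (2010) used characteristic functions for this purpose, and Carpentier, Delattre, Roquain, and Verzelen (2021) treated one-sided shifts. Kotekal and Gao (2024) showed that the minimax error for a normal mean has order $(\ln n)^{-1/2}$ when a fixed fraction, less than half, of the $n$ means is arbitrary. Diakonikolas, Iakovidis, Kane, and Liu (2026) considered other location families, and Wang, Chai, and Gao (2026) considered confidence intervals. These results give orders of magnitude rather than exact constants. They also do not involve two features of a sparse table: means that approach the boundary at zero, and nuisance parameters that can far outnumber the cells that determine the parameter of interest.

This article gives the exact asymptotic breakdown point and minimax error for hierarchical models under Poisson sampling, subject to the conditions of Section 2.1. Both depend on sparseness through one number, the smallest expected count multiplied by $\ln\delta$. Logarithmic gains from unbiased estimation of Poisson functionals are familiar from entropy estimation (Valiant and Valiant 2011; Wu and Yang 2016), and Polyanskiy and Wu (2019) developed the duality between such estimators and two-point lower bounds. Here the two sides match exactly, because the relevant functionals turn out to be the band-limited functions of the square root of the mean.

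Section 2 defines the procedures and states the results. Section 3 comments on computation, and Section 4 gives examples. Open questions close the article, and the appendix contains the proofs.

## 2. ROBUST ESTIMATION IN SPARSE TABLES

### 2.1 DEFINITIONS

Consider a table with $D$ variables, $I_j\ge2$ levels for variable $j$, and $d$ cells. A *slice of type* $S$ is a set of cells obtained by fixing the variables in $S$. It contains $d_S=\prod_{j\notin S}I_j$ cells.

A hierarchical model $\ln\mathbf e=\mathbf Z\boldsymbol\beta$ is specified by its *generators*, the maximal sets $F$ of interacting variables. The column space $\mathcal V$ of $\mathbf Z$ has dimension $p$, and consists of sums over $F$ of functions of the variables in $F$. Put

$$\mathcal M=\{\mathbf e:\ln\mathbf e\in\mathcal V\},\qquad \delta=\min_F d_F .$$

An *$S$-fold difference* of an array $f$ is

$$\sum_{U\subseteq S}(-1)^{|S\setminus U|}f(i_U,z_{S\setminus U},y),\tag{2.1}$$

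where the settings $i_S$ and $z_S$ differ in every coordinate, and $y$ is a setting of the other variables. If $S$ is a generator and $f=\ln\mathbf e$, then (2.1) does not depend on $y$. It is called a *highest-order parameter* and is written $\gamma(\mathbf e)$. Examples are differences of row effects under independence and conditional log odds ratios under conditional independence.

Every nonzero $f\in\mathcal V$ has at least $\delta$ nonzero entries. To see this, take a maximal $S$ for which some $S$-fold difference is nonzero. Then $S$ lies in a generator, and by maximality the difference is the same for all $d_S\ge\delta$ values of $y$. The indicator of a suitable slice attains the bound. Hence $\delta=d-G$, where $G$ is the largest number of rows of $\mathbf Z$ in a proper subspace, and the breakdown bound of Shane and Simonoff (2001) is $\lfloor(\delta+1)/2\rfloor/d$. Contamination is therefore measured here as a multiple of $\delta$.

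The counts $n_k$ are independent Poisson variables with means $\theta_k\ge0$. The table has at most $m$ outliers relative to $\mathbf e\in\mathcal M$ if $\|\boldsymbol\theta-\mathbf e\|_0\le m$, where $\|\cdot\|_0$ counts nonzero entries. The positions and means of the outlier cells are unrestricted. Accuracy is assessed over

$$\mathcal E=\{\mathbf e\in\mathcal M:\lambda\le e_k\le\Lambda\text{ for all }k\},$$

where $\lambda>0$ and $\Lambda\ge\max(1,2\lambda)$ are known.

Limits refer to a sequence of problems with $\delta\to\infty$. Put $L=\ln\delta$ and $t=\lambda L$. The following conditions hold throughout.

1. Each of $\lambda$, $\ln\Lambda$, and $\ln d$ is at most $\delta^{o(1)}$.
2. Either (I) $D$ is fixed, or (II) the generators have bounded size and $p\le\delta^{o(1)}$.
3. $t\to t_0\in[0,\infty]$.

Case (I) allows every hierarchical model. Case (II) includes all models of bounded order for $I^D$ tables with $D\to\infty$.

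The results are expressed through the functions

$$\sigma(h)=\sin\min(h,\pi/2),\qquad \kappa(h)=\frac{\sigma(h)}{1+\sigma(h)},\qquad r(\varepsilon)=\arcsin\frac{\varepsilon}{1-\varepsilon}.$$

The function $\kappa$ is nondecreasing and concave with $\kappa(0)=0$, and so is subadditive. Its restriction to $[0,\pi/2]$ has inverse $r$, which is convex on $[0,1/2]$.

### 2.2 PROPERTIES OF POISSON COUNTS

Write $(n)_j=n(n-1)\cdots(n-j+1)$, and define

$$\psi(n;\omega)=\sum_{j=0}^n\frac{(-4\omega^2)^j(n)_j}{(2j)!}=\frac{H_{2n}(\omega)}{H_{2n}(0)},$$

where $H_{2n}$ is the Hermite polynomial.

**Lemma 1.** *If $n$ is Poisson with mean $\theta$, then $E\psi(n;\omega)=\cos(2\omega\sqrt\theta)$. Moreover, $\psi(n;\omega)^2\le(2+\omega^2)\exp(\omega^2)$ for every $n$.*

Thus $\delta$ cells suffice to estimate the average of $\cos(2\omega\sqrt{\theta_k})$ for $\omega^2$ slightly below $\ln\delta$, whatever the outlying means are. The next lemma is the converse needed for the lower bounds.

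**Lemma 2.** *Let $a,b\ge0$, $x\ge1$, $0<\eta<1$, and $h=\sqrt x\,|\sqrt a-\sqrt b|$. Put $s=\sigma(h)$ if $b>0$, and $s=\sigma(h)^2$ if $b=0$. There are distributions $\Pi_a$ and $\Pi_b$ on $[0,\infty)$, with mass at least $1-\eta-s/(1+s)$ at $a$ and at $b$ respectively, whose Poisson mixtures have chi-squared divergence at most $16(1+x)^2\exp(-x)/\eta$.*

The squared sine when $b=0$ is the source of the breakdown formula.

### 2.3 THE ESTIMATORS

Assume that $t_0>0$ and that $\delta$ is large. Put $\rho=1/\ln L$. Assign each observation independently to one of three subtables, with probabilities $\rho$, $\rho$, and $1-2\rho$. The resulting counts $n_k^{(1)},n_k^{(2)},n_k^{(3)}$ are independent Poisson variables.

**Lemma 3.** *From the first two subtables one can construct a list $\mathcal P$ of at most $N_{\mathcal P}$ arrays with entries in $[\lambda,\Lambda]$, where $N_{\mathcal P}$ is nonrandom and $\ln N_{\mathcal P}\le\delta^{o(1)}$, with the following property. Uniformly over $\mathbf e\in\mathcal E$ and $\|\boldsymbol\theta-\mathbf e\|_0\le\delta$, with probability tending to one some $\tilde{\mathbf e}\in\mathcal P$ satisfies*

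$$\|\ln\tilde{\mathbf e}-\ln\mathbf e\|_\infty\le C/(L\sqrt t),\tag{2.2}$$

*where $C$ is a constant.*

The family $\mathcal A$ of *test sets* consists of the slices in case (I). In case (II) it consists of the sets $\{k:f_k\in J\}$, with $f\in\mathcal V$ and $J$ an interval. In both cases only sets with at least $\delta/L$ cells are retained.

There are at most $2^Dd$ slices. In case (II) each test set is an intersection of two sets of the form $\{k:f_k>0\}$, and by Sauer's (1972) lemma there are at most $(d+1)^p$ of these. Hence $M=\ln(N_{\mathcal P}|\mathcal A|)\le\delta^{o(1)}$. Put

$$x=L-6\ln L-\ln(1+M),\qquad \tau=(1-2\rho)\lambda x,$$

so that $x/L\to1$ and $\tau/t\to1$.

Call an array $\boldsymbol\theta'\ge0$ *compatible* with the data if, for all $\tilde{\mathbf e}\in\mathcal P$ and $A\in\mathcal A$,

$$\int_0^1\left|\frac1{|A|}\sum_{k\in A}\left\{\psi\Big(n_k^{(3)};\omega\sqrt{\lambda x/\tilde e_k}\Big)-\cos\Big(2\omega\sqrt{\tau\theta'_k/\tilde e_k}\Big)\right\}\right|d\omega\le\frac1L.\tag{2.3}$$

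**Lemma 4.** *For large $\delta$ and every true $\boldsymbol\theta\ge0$, the probability that $\boldsymbol\theta$ is compatible is at least $1-\exp(-L^2/16)$.*

The fitting criterion is the number of cells that must be declared outliers:

$$\hat m(\mathbf e')=\min\{\|\boldsymbol\theta'-\mathbf e'\|_0:\boldsymbol\theta'\text{ is compatible}\},$$

with $\min\emptyset=\infty$. Let $\hat{\mathbf e}$ minimize $\hat m$ over $\mathcal M$, and define the confidence region

$$\mathcal C_m=\{\mathbf e'\in\mathcal M:\hat m(\mathbf e')\le m\}.$$

For a highest-order parameter $\gamma$, let $\hat\gamma$ be the average of

$$\inf\left\{\gamma(\mathbf e')+\frac{r(\hat m(\mathbf e')/\delta)}{\sqrt t}\right\}\quad\text{and}\quad\sup\left\{\gamma(\mathbf e')-\frac{r(\hat m(\mathbf e')/\delta)}{\sqrt t}\right\},\tag{2.4}$$

both taken over $\mathbf e'\in\mathcal C_{\delta/2}$. Set $\hat\gamma=0$ if either is infinite. Neither $\hat{\mathbf e}$ nor $\hat\gamma$ uses the number of outliers.

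### 2.4 BREAKDOWN POINT AND MINIMAX ERROR

A bound on breakdown must exclude procedures that ignore the data. Equivariance does this for logged counts, but is not available when counts are zero. Coverage is used instead, in the spirit of the breakdown of tests (He, Simpson, and Portnoy 1990).

A possibly randomized region $\mathcal C\subseteq\mathcal M$ has *level $1-\alpha$ against $m$ outliers* if $P_{\boldsymbol\theta}(\mathbf e\in\mathcal C)\ge1-\alpha$ whenever $\mathbf e\in\mathcal M$ and $\|\boldsymbol\theta-\mathbf e\|_0\le m$. It *breaks down* if the corresponding set of values of $\boldsymbol\beta$ is unbounded.

**Theorem 1.** *Assume conditions 1–3. Fix $\varepsilon\ge0$, let $m=\lfloor\varepsilon\delta\rfloor$, and put*

$$s_0=\sin^2\min(\sqrt{t_0},\pi/2),\qquad \varepsilon^*=\frac{s_0}{1+s_0}.$$

*(a) Let $\varepsilon<\varepsilon^*$. The region $\mathcal C_m$ has level $1-o(1)$ against $m$ outliers. There is a constant $K$ such that the following holds with probability tending to one, uniformly over $\mathbf e\in\mathcal E$ and $\|\boldsymbol\theta-\mathbf e\|_0\le m$. The region contains $\hat{\mathbf e}$ and does not break down, and*

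$$|\gamma(\mathbf e')-\gamma(\mathbf e)|\le K/\sqrt t$$

*for all $\mathbf e'\in\mathcal C_m$ and all highest-order parameters $\gamma$. In case (I), the same bound holds for $\|\ln\mathbf e'-\ln\mathbf e\|_\infty$.*

*(b) Let $\varepsilon>\varepsilon^*$. Every region of level $1-\alpha$ against $m$ outliers breaks down with probability at least $1-\alpha-o(1)$, for some $\boldsymbol\theta$ that differs from the flat table $e_k\equiv\lambda$ in at most $m$ cells.*

As a proportion of all cells, the optimal breakdown point over $\mathcal E$ is thus $\{\varepsilon^*+o(1)\}\delta/d$. It agrees asymptotically with the bound of Shane and Simonoff exactly when $t_0\ge\pi^2/4$. Table 1 gives some values.

*Table 1. The Optimal Breakdown Point as a Multiple of $\delta/d$*

| $t_0$ | 0 | .1 | .25 | .5 | 1 | 2 | $\ge\pi^2/4$ |
|---|---|---|---|---|---|---|---|
| $\varepsilon^*$ | 0 | .088 | .187 | .297 | .415 | .494 | .5 |

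**Theorem 2.** *Assume conditions 1–3, and fix $0\le\varepsilon<1/2$. Suprema below are over $\mathbf e\in\mathcal E$ and $\|\boldsymbol\theta-\mathbf e\|_0\le\varepsilon\delta$. Let $\gamma_0$ be a highest-order parameter of a generator with $d_F=\delta$.*

*(a) If $t_0=\infty$ and $c>\arcsin\{\varepsilon/(1-\varepsilon)\}$, then*

$$\sup P_{\boldsymbol\theta}\left(\max_\gamma|\hat\gamma-\gamma(\mathbf e)|>\frac{c}{\sqrt{\lambda\ln\delta}}\right)\to0,$$

*where the maximum is over all highest-order parameters.*

*(b) If $t_0=\infty$ and $0<c<\arcsin\{\varepsilon/(1-\varepsilon)\}$, then every possibly randomized estimator $\tilde\gamma$ satisfies*

$$\liminf\ \sup P_{\boldsymbol\theta}\left(|\tilde\gamma-\gamma_0(\mathbf e)|>\frac{c}{\sqrt{\lambda\ln\delta}}\right)\ge\frac12 .$$

*(c) If $t_0<\infty$ and $\varepsilon>0$, no estimator of $\gamma_0$ is uniformly consistent.*

It is essential that an outlier cell has a Poisson count. If its count may have any distribution, the proof of Theorem 1(b) shows that every $\varepsilon>0$ causes breakdown as soon as $\lambda\to0$. The two notions of an outlier therefore give opposite answers in sparse tables. For $\lambda=3/\ln\delta$, the tolerable value of $\varepsilon$ is zero for arbitrary counts and one half for arbitrary means.

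No efficiency need be lost when the table is clean. Suppose that $t_0=\infty$, and that without outliers the maximum likelihood estimate of $\gamma$ has error $o_P(t^{-1/2})$ uniformly over $\mathcal E$. By Theorem 2(a), $\hat\gamma$ has the same property. Report the maximum likelihood estimate when it is within $\zeta/\sqrt t$ of $\hat\gamma$, and report $\hat\gamma$ otherwise. If $\zeta\to0$ slowly enough, this rule still attains the minimax error, and it equals maximum likelihood with probability tending to one in clean tables.

The value of the criterion also has a goodness-of-fit interpretation. By Lemma 4, $\hat m(\hat{\mathbf e})$ is a lower confidence bound for the number of cell means that must be changed to make the model hold. This is true for every $\boldsymbol\theta$.

## 3. COMPUTATIONAL ISSUES

The list $\mathcal P$ plays the part of elemental subsets in least trimmed fitting, since only one of its members has to be accurate. It can have $\exp(\delta^{o(1)})$ members, however, and evaluating $\hat m$ is a combinatorial problem. No efficient algorithm is claimed.

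The gain over arbitrary contamination is logarithmic in $\delta$, and the proofs give no rate of approach to the limits. The theorems describe what is possible in large tables, and should not be read as approximations for small ones.

## 4. EXAMPLES

### 4.1 INDEPENDENCE MODEL

For an $I\times I$ table, $\delta=I$, and the flat table has expected sample size $N=\lambda I^2$. Nearly $I/2$ outlier cells can be tolerated once $N\ge(\pi^2/4)I^2/\ln I$. At this threshold, the proportion of nonempty cells among the clean cells tends to zero. With $\varepsilon I$ outliers, $0<\varepsilon<1/2$, all differences of row and column effects can be estimated consistently exactly when $N\ln I/I^2\to\infty$.

### 4.2 CONDITIONAL INDEPENDENCE MODEL

For an $I\times I\times I$ table, $\delta=I$ and $p=2I^2-I$. A conditional log odds ratio involves only $4I$ cells, far fewer than the number of parameters. Nevertheless, if $\lambda\ln I\to\infty$, all of these ratios can be estimated simultaneously with error $\{r(\varepsilon)+o(1)\}/\sqrt{\lambda\ln I}$, which is optimal even for a single one. The same holds under the model of no three-factor interaction.

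### 4.3 MANY BINARY VARIABLES

For a $2^D$ table with all two-factor interactions, $\delta=d/4$ and case (II) applies. Any fixed proportion of outlier cells below $1/8$ can be tolerated if every expected count is at least $\pi^2/(4D\ln2)$, subject to condition 1.

## 5. CONCLUSION

Under Poisson sampling with outlying means, empty cells do not by themselves prevent robust fitting. For the hierarchical models considered here, $\lambda\ln\delta$ determines both the amount of contamination that can be tolerated and the attainable accuracy.

Several questions remain. The constants are worst-case values over $\mathcal E$, attained near the flat table, and a particular table may allow more. The procedures use the bounds $\lambda$ and $\Lambda$. Models with scores, such as uniform association, are not covered. The theorems give the best possible rate, but not the rates of the least median and least trimmed estimators themselves. The most useful next step would be a fast algorithm with the same guarantees.

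## APPENDIX

**Proof of Lemma 1:** The expectation follows from $E(n)_j=\theta^j$, since the series converges absolutely.

Put $u(\omega)=\exp(-\omega^2/2)\psi(n;\omega)$. Then $u''+(4n+1-\omega^2)u=0$, with $u(0)=1$ and $u'(0)=0$. The function $(u')^2+(4n+1-\omega^2)u^2$ has derivative $-2\omega u^2$, and so never exceeds $4n+1$. Hence $u^2\le2$ when $2\omega^2\le4n+1$.

Otherwise, use the inequality $H_j(\omega)^2\le2^jj!\exp(\omega^2)$ of Indritz (1961). Since $|H_{2n}(0)|=(2n)!/n!$, it gives $u^2\le4^n/\binom{2n}{n}\le2n+1\le1+\omega^2$. □

**Proof of Lemma 2:** The first step uses an interpolation formula of the kind behind Bernstein's inequality (Boas 1954, chap. 11), combined with the mixture construction of Huber (1964). The second adapts the classical approximation of functions analytic in a strip (Akhiezer 1956).

*Step 1.* Let $[v]$ be the unit mass at $v$. Write $\mu\equiv\nu$ if two measures have the same Fourier transform on $[-2,2]$.

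Suppose that $0<h<\pi/2$. The functions $\sin(v_j\xi)$, with $v_j=(2j+1)\pi/4$ and $j\ge0$, form an orthonormal basis of $L^2[0,2]$. Integration gives

$$\sin(h\xi/2)=\sum_{j\ge0}c_j\sin(v_j\xi),\qquad c_j=\frac{(-1)^jh\cos h}{2(v_j^2-h^2/4)},\qquad|\xi|\le2 .$$

The series converges uniformly, and $\xi=2$ gives $\sum|c_j|=\sin h$. Therefore

$$[h/2]-[-h/2]\equiv\nu:=\sum_jc_j([v_j]-[-v_j]),$$

where $\nu$ has total mass zero and total variation $2\sigma(h)$. If $h=0$ or $h\ge\pi/2$, the same holds with $\nu$ equal to the left side.

If $b>0$, translate this relation so that its atoms are at $\sqrt{xa}$ and $\sqrt{xb}$. If $b=0$, convolve it with itself to obtain

$$\tfrac12([h]+[-h])-[0]\equiv\tfrac12\nu*\nu .$$

In both cases we obtain probability measures $U_a$ and $U_b$, under which $v^2/x$ equals $a$ and $b$ respectively, such that $U_a-U_b$ is equivalent to a measure of mass zero and variation at most $2s$. Write that measure as $s(Q_b-Q_a)$, with $Q_a$ and $Q_b$ probability measures. Then

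$$P_a:=\frac{U_a+sQ_a}{1+s}\equiv\frac{U_b+sQ_b}{1+s}=:P_b .$$

*Step 2.* Let $\mu$ be the image of $P_a-P_b$ under $v\mapsto v/\sqrt x$. It has variation at most 2, and its Fourier transform vanishes for $|\xi|\le2\sqrt x$. Put

$$p_n(v)=\frac{\exp(-v^2)v^{2n}}{n!},\qquad Y=\frac{\sqrt x}2,\qquad q_n(v)=\operatorname{Re}p_n(v+\mathrm iY).$$

A shift of contour gives $\hat q_n(\xi)=\cosh(Y\xi)\hat p_n(\xi)$. Also,

$$|q_n(v)|\le|p_n(v+\mathrm iY)|=\exp(x/2)\,p_n\big(\sqrt{v^2+Y^2}\big).$$

Consider the even function that equals $\operatorname{sech}(Y\xi)$ for $\xi\ge2\sqrt x$, and follows the tangent line at that point for $0\le\xi\le2\sqrt x$. Since $x\ge1$, it is convex on $[0,\infty)$, and it decreases to zero. By Pólya's criterion it is the Fourier transform of a nonnegative measure $\Gamma$. The mass of $\Gamma$ is

$$(1+x\tanh x)\operatorname{sech}x\le2(1+x)\exp(-x).$$

The Fourier transform of $p_n-q_n*\Gamma$ is supported where that of $\mu$ vanishes. Hence

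$$\left|\int p_n\,d\mu\right|\le\int|q_n|\,d(\Gamma*|\mu|)\le4(1+x)\exp(-x/2)\,B(n).\tag{A.1}$$

Here $B(n)$ is the probability of $n$ under a Poisson mixture. Its mixing distribution $\Pi$ is the law of $v^2+Y^2$ under the normalized measure $\Gamma*|\mu|$ (any $\Pi$ will do if $\mu=0$).

Let $\Pi_a$ be $1-\eta$ times the law of $v^2/x$ under $P_a$, plus $\eta\Pi$. Define $\Pi_b$ in the same way. Both Poisson mixtures give $n$ probability at least $\eta B(n)$, and they differ by at most the right side of (A.1). The chi-squared bound follows. □

**Proof of Lemma 3:** Put $\eta_0=1/(L\sqrt t)$. In case (II), take a maximal subset of $\mathcal E$ whose logarithms are $\eta_0$-separated in the maximum norm. By a volume comparison, it has at most $\{1+\ln(\Lambda/\lambda)/\eta_0\}^p$ members. Case (I) requires three steps.

*Step 1: A list from nearly unbiased statistics.* Suppose that the $y_k$ are independent, that $|y_k|\le V$, and that $|Ey_k-\ln e_k|\le\eta$ whenever $\theta_k=e_k$. Suppose also that $V\ge\max(\eta,|\ln\lambda|,\ln\Lambda)$ and $V/\eta\le\delta^{o(1)}$.

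Consider the slices whose type lies in a generator. Each has at least $\delta$ cells. By the analysis of variance decomposition, each entry of an array in $\mathcal V$ is a signed sum of at most $3^D$ of its averages over such slices.

By Hoeffding's inequality, all of these averages of $y$ are within $\eta$ of their expectations, except with probability at most $2^{D+1}d\exp\{-\delta\eta^2/(2V^2)\}\to0$. On that event, the average of $y$ is within $4\eta$ of the average of $\ln\mathbf e$ in every slice with at most $\eta\delta/V$ outliers. There are at most $2^DV/\eta$ other slices.

Replace up to $2^DV/\eta$ of the averages by multiples of $\eta$ in $[-V,V]$, in all possible ways. For each choice, form the signed sums, clip them to $[\ln\lambda,\ln\Lambda]$, and exponentiate. The logarithm of the number of arrays obtained is at most $\delta^{o(1)}$. One of them is within $4\cdot3^D\eta$ of $\mathbf e$ on the log scale in every cell.

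*Step 2: A rough list.* Take

$$y_k=2\int_{\Lambda^{-1/2}}^{\sqrt{\rho L}}\{1-\psi(n_k^{(1)};\omega)\}\frac{d\omega}{\omega}-\ln(\rho^2L).$$

Lemma 1 gives $|y_k|\le\delta^{o(1)}$. Since $\int_0^z(1-\cos u)\,du/u=\ln^+z+O(1)$, it also gives

$$Ey_k=\ln\max\{e_k,1/(\rho^2L)\}+O(1)$$

at nonoutlying cells. Step 1 therefore applies with $\eta=C_1+\ln^+\{1/(\rho^2t)\}$, for a constant $C_1\ge1$. With probability tending to one, the resulting list has a member within a factor $R=\exp(4\cdot3^D\eta)$ of $\mathbf e$. Here $R\le(\ln L)^{O(1)}$, and $R=O(1)$ when $\lambda\ge1$.

*Step 3: Refinement.* Condition on the first subtable. For each member $\mathbf e^*$ of the rough list, put $b_k=Re_k^*$. For the accurate member, $R^{-2}\le e_k/b_k\le1$. With $\ell=\lceil R^2\ln(R^2/\eta_0)\rceil$, it follows that

$$\left|\ln e_k-\ln b_k+\sum_{j=1}^{\ell}\frac{(1-e_k/b_k)^j}{j}\right|\le R^2\exp(-\ell/R^2)\le\eta_0 .$$

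Estimate the sum by expanding it and replacing each power $e_k^i$ by $(n_k^{(2)})_i/\rho^i$. This is unbiased at nonoutlying cells. A Poisson variable with mean $\mu$ satisfies $E\{(n)_i^2\}=\mu^iE(n+i)_i\le(\mu+i)^{2i}$. At those cells the root mean square of the estimator is therefore at most

$$W=\ell\,\{2+\ell/(\rho\lambda)\}^{\ell}.$$

If $\lambda\ge L^2$, then $\ell=o(L)$ and $\ell/(\rho\lambda)\le1$. If $\lambda<L^2$, then $\ell\le(\ln L)^{O(1)}$ and $\ell/(\rho\lambda)\le L^2$. In both cases $W\le\delta^{o(1)}$.

Clipping the estimator at $\pm W^2/\eta_0$ changes its mean at nonoutlying cells by at most $\eta_0$. Let $y_k$ be $\ln b_k$ minus the clipped estimator, and apply Step 1 with $\eta=2\eta_0$. The union of the resulting lists over all $\mathbf e^*$ is the required $\mathcal P$. □

**Proof of Lemma 4:** Condition on $\mathcal P$, and let $X$ be the left side of (2.3) at $\boldsymbol\theta'=\boldsymbol\theta$. By Lemma 1 the summands have mean zero. Since $\tilde e_k\ge\lambda$, each $\psi$ term is bounded by $V$, where $V^2=(2+x)\exp(x)$. The choice of $x$ gives

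$$V^2/|A|\le2/\{L^4(1+M)\}.$$

Thus $EX\le V/\sqrt{|A|}\le1/(2L)$. Changing one count changes $X$ by at most $2V/|A|$. The bounded differences inequality (McDiarmid 1989) then gives

$$P(X>1/L)\le\exp\{-|A|/(8L^2V^2)\}\le\exp\{-L^2(1+M)/16\}.$$

Sum over the at most $\exp(M)$ pairs $(\tilde{\mathbf e},A)$, using $L\ge4$. □

The remaining arguments for the upper bounds are deterministic. Call an outcome *favorable* if $\boldsymbol\theta$ is compatible and some $\tilde{\mathbf e}\in\mathcal P$ satisfies (2.2). By Lemmas 3 and 4, this has probability tending to one uniformly.

Consider any sequence of favorable outcomes, with $\mathbf e\in\mathcal E$ and $\|\boldsymbol\theta-\mathbf e\|_0\le m\le\delta$. Along it, take any $\mathbf e'\in\mathcal M$ and any compatible $\boldsymbol\theta'$ with $m'=\|\boldsymbol\theta'-\mathbf e'\|_0\le\delta$. Put

$$\varphi=\tfrac12\sqrt\tau\,(\ln\mathbf e'-\ln\mathbf e)\in\mathcal V .$$

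Convergence *in measure on $A$* means convergence in probability at a uniformly chosen cell of $A$. We pass to subsequences freely. Since the sequence is arbitrary, the resulting bounds are uniform.

**Lemma A.1.** *Let $A$ be a sequence of test sets in which the proportions of cells with $\theta_k\ne e_k$ and with $\theta'_k\ne e'_k$ tend to $a$ and $a'$.*

*(i) If $a=a'=0$, then $\varphi\to0$ in measure on $A$.*

*(ii) If $\varphi\to+\infty$ or $\varphi\to-\infty$ in measure on $A$, then $a'\ge s_0(1-a)$.*

*(iii) If $t_0=\infty$ and $\varphi\to h\in[-\infty,\infty]$ in measure on $A$, then $a+a'\ge2\kappa(|h|)$.*

**Proof:** Using the $\tilde{\mathbf e}$ in (2.2), put $w_k=\sqrt{\tau\theta_k/\tilde e_k}$ and $w'_k=\sqrt{\tau\theta'_k/\tilde e_k}$. Uniformly over the cells where $\theta_k=e_k$ and where $\theta'_k=e'_k$, respectively,

$$w_k=\sqrt\tau+o(1),\qquad w'_k=\sqrt\tau\exp\{(\varphi_k+o(1))/\sqrt\tau\}.\tag{A.2}$$

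If $t_0<\infty$, put $c=0$ and $v_0=\sqrt{t_0}$. If $t_0=\infty$, put $c=\sqrt\tau$ and $v_0=0$. Let $P$ and $P'$ be vague limits of the empirical distributions of $w_k-c$ and $w'_k-c$ on $A$. Each has mass at most one, and $P\{v_0\}\ge1-a$.

Let $g$ have a smooth Fourier transform with compact support in $(-2,2)$. Then

$$g(w-c)+g(-w-c)=\int_0^1u(\omega)\cos(2\omega w)\,d\omega,$$

where $u$ is bounded uniformly in $c$. Both $\boldsymbol\theta$ and $\boldsymbol\theta'$ satisfy (2.3), so the averages of this function over the $w_k$ and over the $w'_k$ differ by $O(1/L)$. If $t_0=\infty$, the term $g(-w-c)$ tends to zero uniformly for $w\ge0$.

Pass to the limit and vary $g$. Since Fourier transforms of finite measures are continuous, $P$ and $P'$ give the same integral to $\cos\xi v$ for every $0\le\xi\le2$. In particular, they have the same mass. If $t_0=\infty$, they also give the same integral to $\sin\xi v$.

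(i) Here $P=[v_0]$. For $0\le\xi\le1$, the function $(\cos\xi v-\cos\xi v_0)^2$ therefore has $P'$-integral zero. Hence $|v|=v_0$ on the support of $P'$. When $v_0>0$, that support lies in $[0,\infty)$. Thus $P'=[v_0]$, and (A.2) gives the claim.

(ii) Unless $t_0<\infty$ and $\varphi\to-\infty$, (A.2) shows that a limiting proportion at least $1-a'$ of the values $w'_k-c$ escapes to infinity. Equality of the masses then gives $a'\ge1-a\ge s_0(1-a)$. In the remaining case, $P'\{0\}\ge1-a'$. With $\omega=\min\{1,\pi/(2v_0)\}$,

$$s_0(1-a)\le\int\sin^2(\omega v)\,dP=\int\sin^2(\omega v)\,dP'\le a'.$$

(iii) Infinite $h$ is covered by (ii), and $h=0$ is trivial. Otherwise $P'\{h\}\ge1-a'$. Put $\omega=\min\{1,\pi/(2|h|)\}$ and $\sigma=\sigma(|h|)$. The function $\operatorname{sgn}(h)\sin\{\omega(2v-h)\}$ equals $-\sigma$ at $0$ and $\sigma$ at $h$. Equating its two integrals gives

$$\sigma(1-a')-a'\le-\sigma(1-a)+a,$$

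which is the claim. □

In case (I), pass to a subsequence on which the generators are fixed and each $d_S/\delta$ has a limit in $[0,\infty]$. Assume also that each $I_j$ is constant (a *short* variable) or tends to infinity (a *long* variable).

**Lemma A.2.** *In case (I), the following hold along subsequences.*

*(i) On any sequence of slices obtained by fixing the variables of a generator and all short variables, $\varphi$ converges in measure to a constant in $[-\infty,\infty]$.*

*(ii) If $\|\varphi\|_\infty\to\infty$, there are a fixed number of disjoint test sets, with at least $\delta$ cells in all, on each of which $\varphi\to+\infty$ or $\varphi\to-\infty$ in measure.*

**Proof:** Fix a sequence of cells $i$, and let $z$ be a uniformly random cell. For a set $T$ of long variables, let $A_T$ be the slice of type $T$ through $i$, and put

$$X_T=\varphi(i_T,z_{T^c}),\qquad Y_T=\sum_{U\subseteq T}(-1)^{|T\setminus U|}X_U .$$

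Only generators containing $T$ contribute to $Y_T$. There are three possibilities.

If $d_T/\delta\to\infty$, then $X_T\to0$ in probability by Lemma A.1(i).

If $d_T/\delta\to0$, then $T$ lies in no generator, and $Y_T=0$.

Otherwise call $T$ *critical*. Every proper subset $U$ of $T$ then has $d_U/\delta\to\infty$, so $X_T-Y_T\to0$ in probability. By averaging, $z_T$ can be fixed so that this remains true. Then $Y_T$ becomes a function $g_T(z_{T^c})$ in the space $\mathcal W_T$ of sums, over generators $F\supseteq T$, of functions of $z_{F\setminus T}$.

All variables in $F\setminus T$ are short, because $d_F\ge\delta$ and $d_T=O(\delta)$. Thus $\mathcal W_T$ is a fixed finite-dimensional space of functions of the short variables, and

$$\varphi-g_T\to0\quad\text{in measure on }A_T.\tag{A.3}$$

Moreover, if $g\in\mathcal W_T$, the array equal to $g$ on $A_T$ and to zero elsewhere belongs to $\mathcal V$.

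(i) Take $i$ in the slice, and let $T$ be the set of long variables in the generator. The slice is a fixed fraction of $A_T$, and $d_T\ge\delta$. Either $\varphi\to0$ in measure on $A_T$, or $T$ is critical. In the second case $g_T$ is constant on the slice, and (A.3) applies.

(ii) Let $i$ maximize $|\varphi|$. Suppose that $g_T$ stays bounded for every critical $T$. Induction on $|T|$, using the three possibilities above, shows that every $X_T$ is bounded in probability. This is false when $T$ consists of all long variables, since then $X_T=\varphi(i)$ with probability bounded away from zero.

Hence, along a subsequence, some critical $T$ has $\|g_T\|_\infty\to\infty$ and $g_T/\|g_T\|_\infty\to g$, with $0\ne g\in\mathcal W_T$. The cells of $A_T$ where $g\ne0$ are the support of a nonzero member of $\mathcal V$, so there are at least $\delta$ of them. Divide them into slices according to the short variables. Each slice is a fixed fraction of $A_T$, and so is a test set. By (A.3), $\varphi$ tends in measure to $+\infty$ or to $-\infty$ on each. □

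**Proof of Theorem 1:** (a) The level follows from Lemma 4. On a favorable outcome, $\hat m(\hat{\mathbf e})\le\hat m(\mathbf e)\le m$, so $\hat{\mathbf e}\in\mathcal C_m$.

Suppose that no constant $K$ makes the other assertions true on all favorable outcomes for large $\delta$. In case (I), there is then a sequence $\mathbf e'\in\mathcal C_m$ with $\|\varphi\|_\infty\to\infty$, and Lemma A.2(ii) applies.

In case (II), there are $\mathbf e'\in\mathcal C_m$ and numbers $K'\to\infty$ such that $|\varphi_k|\ge K'$ in at least $\delta$ cells. If the bound on a highest-order parameter fails, this holds because each of its $d_F$ disjoint representations (2.1) must contain a large term. If the region is unbounded, it holds because a limiting direction of the region is a nonzero member of $\mathcal V$. Take the sets $\{\varphi\ge K'\}$ and $\{\varphi\le-K'\}$, discarding one that has fewer than $\delta/L$ cells.

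In both cases we have boundedly many disjoint test sets, with at least $\delta-o(\delta)$ cells in all, to which Lemma A.1(ii) applies with $m'\le m$. Multiplying its inequality by the size of each set and adding gives

$$m'+s_0m\ge\{s_0-o(1)\}\delta .$$

Thus $\varepsilon(1+s_0)\ge s_0$, a contradiction.

(b) Let $A$ be a slice whose type is a generator with $d_F=\delta$. Let $\mathbf e^u$ equal $u$ on $A$ and $\lambda$ elsewhere. Then $\mathbf e^u\in\mathcal M$ for every $u>0$.

First suppose that $\|\boldsymbol\theta-\mathbf e^0\|_0\le m$. The following limiting argument is of the type used by Gleser and Hwang (1987). Replacing the zeros of $\boldsymbol\theta$ on $A$ by $u$ produces at most $m$ outliers relative to $\mathbf e^u$, and changes the distribution of the data by at most $\delta u$ in total variation. Hence $P_{\boldsymbol\theta}(\mathbf e^u\in\mathcal C)\ge1-\alpha-\delta u$. With probability at least $1-\alpha$, therefore, $\mathcal C$ contains $\mathbf e^{1/j}$ for infinitely many $j$, and breaks down.

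Now apply Lemma 2 with $a=\lambda$, $b=0$, $x=L+3\ln L$, and a fixed $\eta<\min(1,\varepsilon-\varepsilon^*)$. Its value of $s$ tends to $s_0$. Define two priors by drawing the means on $A$ independently from $\Pi_a$ or from $\Pi_b$, and setting all other means equal to $\lambda$. With probability tending to one, the first prior has at most $m$ outliers relative to $\mathbf e^\lambda$, and the second differs from $\mathbf e^0$ in at most $m$ cells.

The chi-squared divergence is $O\{1/(\delta L)\}$ in each of the $\delta$ cells. The two marginal distributions of the data therefore have total variation distance $o(1)$. Breakdown has probability at least $1-\alpha-o(1)$ under the second prior, and hence under the first. Some $\boldsymbol\theta$ with $\|\boldsymbol\theta-\mathbf e^\lambda\|_0\le m$ has the stated property.

For the remark after Theorem 2, suppose that outlying counts may have arbitrary distributions. Poisson($\lambda$) counts on $A$ can be obtained from $\mathbf e^0$ by altering each cell independently with probability $1-\exp(-\lambda)$. If $\lambda\to0$, the same argument then gives breakdown for every $\varepsilon>0$. □

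**Proof of Theorem 2:** (a) We show that on favorable outcomes, uniformly over $\gamma$ and $\mathbf e'\in\mathcal C_{\delta/2}$,

$$\sqrt t\,|\gamma(\mathbf e')-\gamma(\mathbf e)|\le r(\varepsilon)+r(\hat m(\mathbf e')/\delta)+o(1).\tag{A.4}$$

Take $m=\lfloor\varepsilon\delta\rfloor$ and $m'=\hat m(\mathbf e')$. Pass to a subsequence with $m'/\delta\to\varepsilon'\le1/2$ and

$$\tfrac12\sqrt\tau\,|\gamma(\mathbf e')-\gamma(\mathbf e)|\to h\in[0,\infty].$$

Let $F$ be the generator of $\gamma$, and let $\Omega$ be the union of the $2^{|F|}$ slices of type $F$ that enter it. We claim that

$$m+m'\ge\sum_{k\in\Omega}2\kappa(|\varphi_k|)-o(d_F).\tag{A.5}$$

In case (I), divide $\Omega$ into the fixed number of slices described in Lemma A.2(i). Apply Lemma A.1(iii) to each, and add.

In case (II), divide the real line into $\lceil\sqrt L\rceil$ intervals $J$ of equal length on the arctangent scale, and consider the sets $A=\{k:\varphi_k\in J\}$. Those with fewer than $\delta/L$ cells contain $o(\delta)$ cells in all. Lemma A.1(iii) applies along a subsequence of any sequence of the others. Uniformly over those sets, the sum of the two outlier proportions is therefore at least $\max_{k\in A}2\kappa(|\varphi_k|)-o(1)$. Multiplying by $|A\cap\Omega|\le|A|$ and adding gives (A.5).

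The set $\Omega$ consists of $d_F$ disjoint groups of cells, one for each $y$ in (2.1). In each group a signed sum of the $\varphi_k$ equals $\frac12\sqrt\tau\{\gamma(\mathbf e')-\gamma(\mathbf e)\}$. By subadditivity of $\kappa$, the right side of (A.5) is at least $d_F\{2\kappa(h)-o(1)\}$. Since $d_F\ge\delta$, it follows that $\varepsilon+\varepsilon'\ge2\kappa(h)$. As $\varepsilon+\varepsilon'<1$ and $r$ is convex,

$$2h\le2r\{(\varepsilon+\varepsilon')/2\}\le r(\varepsilon)+r(\varepsilon').$$

This proves (A.4).

By (A.4), the infimum in (2.4) is at least $\gamma(\mathbf e)-\{r(\varepsilon)+o(1)\}/\sqrt t$. Taking $\mathbf e'=\mathbf e$ shows that it is at most $\gamma(\mathbf e)+r(\varepsilon)/\sqrt t$. The supremum is treated symmetrically, and (a) follows.

(b) Let $A$ be one of the slices entering $\gamma_0$, and define $\mathbf e^u$ as in the proof of Theorem 1(b). Choose $h$ with $c<h<r(\varepsilon)$, and a fixed $\eta<\varepsilon-\kappa(h)$. Apply Lemma 2 with

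$$x=L+3\ln L,\qquad b=\lambda,\qquad\sqrt a=\sqrt\lambda+h/\sqrt x .$$

For large $\delta$, both $\mathbf e^a$ and $\mathbf e^b$ belong to $\mathcal E$. As before, the two product priors give data distributions at total variation distance $o(1)$. With probability tending to one, they have at most $\varepsilon\delta$ outliers relative to $\mathbf e^a$ and $\mathbf e^b$, respectively. However,

$$|\gamma_0(\mathbf e^a)-\gamma_0(\mathbf e^b)|=2\ln\big(1+h/\sqrt{x\lambda}\big)=\{2h+o(1)\}/\sqrt t>2c/\sqrt t .$$

No estimate is within $c/\sqrt t$ of both values, so the two error probabilities sum to at least $1-o(1)$.

(c) Repeat the argument of (b) with $a=(1+u)^2\lambda$. Here $u>0$ is fixed and small enough that $(1+u)^2\le2$ and $\kappa(u\sqrt{t_0})<\varepsilon$. The two values of $\gamma_0$ then differ by the constant $2\ln(1+u)$. □
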